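# Coresets in plain sight: the price of adaptive deletions in submodular maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deletion-robust coreset is a small subset of the data that still contains a good solution after up to $d$ items are deleted. For a non-decreasing submodular objective and a constraint of rank $k$, Zhang, Tatti and Gionis gave coresets of size linear or nearly linear in $k+d$. Their adversary cannot see the coreset. We show how much must be remembered when it can, in the regime $k\le d$.

First, for arbitrary downward-closed constraints and every $0<\gamma<1$, the optimal approximation factor with $O(dk^\gamma)$ items is exactly $1+\lceil1/\gamma\rceil$. Second, for $p$-systems with $p\ge2$ we determine this trade-off within a factor $1+2/p$. For $p\ge3$, a factor close to 2 requires $\Omega(dk)$ items, although $O(d)$ items suffice when the coreset is hidden. Coresets of size $dk^{o(1)}$ cannot beat the factor $p$. Intersections of $p$ matroids behave differently, as $O(dp)$ items give them a factor independent of $p$. The lower bounds are unconditional and use additive objectives. The upper bounds allow unlimited computation.

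## I. Introduction

Many data-summarization tasks ask for a feasible set that maximizes a submodular function. When items may later be withdrawn, it is useful to keep a *coreset* from which a new solution can be chosen without returning to the data.

Zhang, Tatti and Gionis [1] ask how small such a coreset can be. With rank $k$ and $d$ deletions, they obtain a factor of about $4p$ from $k+d/\epsilon$ items for $p$-matroids. For $p$-systems they obtain about $2(p+1)$ from $O(k+d\log(k)/\epsilon)$ items. Their adversary is *static*, meaning that it chooses the deletions without seeing the coreset.

This assumption can fail. For example, a service may have to disclose which records it has retained before users decide what to erase. The adversary is then *adaptive*. The $p$-system algorithm of [1] does well against a simulated adaptive adversary, and the authors name that adversary, along with better offline ratios, as directions for future work. The standard defense stores $d+1$ solutions, or $O(dk)$ items [3], whereas the general lower bound for constant factors is only $\Omega(k+d)$ [6].

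In this paper we show that the product $dk$ is sometimes necessary, and that it is the top step of a staircase. For general constraints, the optimal factor drops from $q+2$ to $q+1$ at coreset size $\Theta(dk^{1/q})$, for every integer $q\ge1$. For $p$-systems our bounds involve
$$\Phi_p(n)=\sum_{i=0}^{n-1}(1-1/p)^i ,$$
which equals $n$ for $p=\infty$ and tends to $p$ as $n$ grows.

**Table I.** Results for $k\le d$. The parameters $\epsilon$ and $q$ are fixed, and so is $p$ except in the last two rows. The new upper bounds allow unlimited computation. The last row assumes $p\le k\le d\le pk$.

| | Adversary | Constraint | Factor | Coreset size |
|---|---|---|---|---|
| [1] | static | $p$-matroid | $4p+\epsilon$ | $O(d)$ |
| [1] | static | $p$-system | $2(p+1)+\epsilon$ | $O(d\log k)$ |
| [3], [4] | adaptive | $p$-matroid | $4p$ | $O(dk)$ |
| Theorem 7 | static | general | $2+\epsilon$ | $O(d)$ |
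| Theorem 5 | adaptive | general | $q+1+\epsilon$ | $O(dk^{1/q})$ |
| Theorem 1 | adaptive | general | $q+2-\epsilon$ | $\Omega(dk^{1/q})$ |
| Theorem 5 | adaptive | $p$-system | $2+\Phi_p(q-1)+\epsilon$ | $O(dk^{1/q})$ |
| Theorem 1 | adaptive | $p$-system, $p\ge2$ | $\Phi_p(q+2)-\epsilon$ | $\Omega(dk^{1/q})$ |
| Theorem 6 | adaptive | $p$-matroid | $q+2\sqrt q+3+\epsilon$ | $O(dp^{1/q})$ |
| Theorem 2 | adaptive | $p$-matroid | $q+2-\epsilon$ | $\Omega(d(p/\log p)^{1/q})$ |

For $k\le d$, we make the following contributions.

- We find the exact trade-off between the size exponent and the approximation factor for general constraints. For $p$-systems with $p\ge2$, our two bounds on the factor differ by at most 2, and their ratio is at most $1+2/p$.
- We show how far the factor $2(p+1)$ of [1] can be improved at the same coreset size, given unlimited computation. For $p\ge2$, the limit is exactly 2 against a static adversary. It lies between $p$ and $p+2$ against an adaptive one.
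- We separate the two constraint classes of [1]. For $p$-matroids, the size overhead is a power of $p$ instead of a power of $k$.

Section II gives the definitions and Section III reviews earlier work. Section IV constructs the hard instances, Section V constructs the coresets, and Section VI concludes.

## II. Problem definition

**Submodularity.** Throughout, $V$ is finite and $f:2^V\to\mathbb R_+$ is non-decreasing and submodular, with $f(\emptyset)=0$. It is *additive* if it is a sum of item weights.

**$p$-system and $p$-matroid.** The feasible sets form a non-empty downward-closed family $\mathcal M$, and each has at most $k$ items. A *base* of $Y\subseteq V$ is a maximal feasible subset of $Y$. The family is a *$p$-system* if any two bases of the same set differ in size by a factor of at most $p$. It is a *$p$-matroid* if it is an intersection of $p$ matroids. We treat a general downward-closed family as the case $p=\infty$, with $1/p=0$.

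**Robust coreset.** Write $\mathrm{opt}(X)=\max\{f(S):S\subseteq X,\ S\in\mathcal M\}$, and let $d\ge1$. A set $R\subseteq V$ is an *adaptive coreset with factor $c$* if
$$\mathrm{opt}(V\setminus D)\le c\cdot\mathrm{opt}(R\setminus D)\qquad\text{for all }|D|\le d .$$
A random set $R$ is a *static coreset with factor $c$* if this holds in expectation for each fixed $D$. Our factor is the reciprocal of the ratio used in [1].

**Problem 1.** Given a class of constraints and a bound on $|R|$, find the smallest factor that can always be attained.

As in [1], the final solution must lie in $R\setminus D$. Lower bounds for Problem 1 therefore apply to all algorithms, whether streaming or offline.

## III. Related work

**Static adversary.** Nearly linear coresets are known for cardinality constraints [5], matroids [6], and $p$-matroids and $p$-systems [1]. These constructions are efficient, unlike ours.

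**Adaptive adversary.** Mirzasoleiman et al. [3] make streaming algorithms, such as that of [4], robust at a multiplicative cost of $d+1$. Feldman et al. [7] pay a factor $O(d)$ to go below factor 2 under a cardinality constraint. Nearly linear size is possible for cardinality [2] and knapsack constraints [8].

**Lower bounds.** The closest result we know is due to Assadi and Bernstein [9]. For unweighted matching, they show that $3/2$ is the optimal factor of linear-size fault-tolerant subgraphs. Buchbinder et al. [10] prove hardness for $p$-systems in streams without deletions. Prabhu et al. [11] prove size bounds for clustering coresets whose entries are corrupted. We know of no published superlinear size bound for Problem 1 at factors above 2.

**Techniques.** Several of our tools are borrowed.

- Keeping more backups for heavier items is central to [1] and [2].
- Charging the optimum to two separate parts is the simple two-player protocol described in [7]. Minimax duality is applied to robust submodular solutions in [13].
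- Our encoding of incompatible groups by partition matroids adapts that of Kleinberg and Weinberg [12].
- We also use Edmonds' polymatroid rank function [14], shifted gaps between weight classes [15], and Jenkyns' greedy analysis [16].

## IV. The proposed hard instances

Each hard instance has many optimal solutions. A solution consists of a short *key*, drawn from a common pool, and a private *body*. The body is divided into levels, which hold more and lighter items as the level increases.

The adversary spares one key whose body was not stored. In every other body, it finds the lightest level that the coreset has seriously invested in and deletes all heavier levels. These deletions cost far less than the storage did.

**Theorem 1.** *Let $2\le p\le\infty$. Let $q\ge1$ and $\ell\ge4$ be integers with $2\ell^{q+2}\le k\le d$. There is a $p$-system of rank at most $k$, with an additive objective, such that for every $R$ with $|R|\le dk^{1/q}/(16\ell^3)$ some set $D$ of at most $d$ items satisfies*
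$$\mathrm{opt}(V\setminus D)=\Phi_p(q+2),\qquad \mathrm{opt}(R\setminus D)\le1+7/\ell .$$

**Theorem 2.** *Let $q\ge1$, $\ell\ge4$, $\kappa$ and $p$ be integers with $2\ell^{q+2}\le\kappa\le k\le d$ and $p\ge\ell\kappa\log_2(\kappa d/k)$. There is a $p$-matroid of rank at most $k$, with an additive objective, such that for every $R$ with $|R|\le d\kappa^{1/q}/(16\ell^3)$ some set $D$ of at most $d$ items satisfies*
$$\mathrm{opt}(V\setminus D)=q+2,\qquad \mathrm{opt}(R\setminus D)\le1+8/\ell .$$

Both theorems hold for every $R$, so randomization does not help. With $q=1$, Theorem 1 shows that every fixed factor below $3-3/p+1/p^2$ requires $\Omega(dk)$ items. This threshold exceeds 2 for $p\ge3$.

There is also a consequence for the static adversary. An algorithm with $s$ random bits has at most $2^s$ possible coresets, and Theorem 1 applies to their union. Hence attaining such a factor with $O(d)$ items requires $\log_2k-O(1)$ hidden random bits.

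### A. Proof of Theorem 1

Let $b=\lfloor(k/(2\ell^2))^{1/q}\rfloor$, so that
$$b\ge\ell,\qquad b\ge k^{1/q}/(4\ell^2),\qquad 2\ell^2b^q\le k. \tag{1}$$
By Bertrand's postulate there is a prime $Q$ with $d/(4\ell)\le Q\le d/(2\ell)$. Since $d\ge2\ell^3$, we have $Q\ge\ell$.

**Items.** Level 0 is the pool $V_0=\{1,\dots,\ell\}\times\mathbb F_Q$. Each of the $Q^3$ polynomials $x$ of degree at most 2 over $\mathbb F_Q$ has a key
$$K_x=\{(i,x(i)):1\le i\le\ell\}.$$
Distinct keys share at most two items. Each $x$ also has a private body $U_x$, with $n_i=\ell^2b^{i-1}$ items at level $i$ for $1\le i\le q+1$.

Put $O_x=K_x\cup U_x$, $n_0=\ell$ and $N_i=n_0+\dots+n_i$. Consecutive sizes grow by a factor of at least $\ell$, so
$$N_i\le(1+2/\ell)n_i\le2n_i,\qquad \sum_i1/n_i\le2/\ell. \tag{2}$$

**Weights.** Let $\omega_i=(1-1/p)^{q+1-i}$ for $-1\le i\le q+1$. An item at level $i$ weighs $\omega_i/n_i$, and thus $f(O_x)=\Phi_p(q+2)$. The numbers $\omega_i$ are non-decreasing, are at most 1, and satisfy
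$$\frac1p\sum_{i>h}\omega_i=1-\omega_h. \tag{3}$$

**Feasible sets.** Write $S_i$ for the part of $S$ at level $i$, and define $S_{\le h}$ and $S_{>h}$ similarly. Let $c_i=\lceil N_i/p\rceil$. By (2) and $p\ge2$, we have $c_i\le n_i$. A set $S$ is feasible if it has a *witness* $(x,h)$, where $-1\le h\le q+1$, such that
$$S_{\le h}\subseteq O_x\qquad\text{and}\qquad |S_i|\le c_i\ \text{ for all }i>h .$$

We first check that this constraint is of the required kind.

**Lemma 3.** *The feasible sets form a $p$-system of rank at most $k$, and every $O_x$ is optimal.*

*Proof.* The family is downward closed. A feasible set has at most $n_i$ items at level $i$. Hence $O_x$ is optimal, and the rank is $N_{q+1}\le2\ell^2b^q\le k$.

Let $p$ be finite, and let $S,T$ be feasible with $|T|>p|S|$. It suffices to find $v\in T\setminus S$ such that $S+v$ is feasible. Let $j$ be the largest level with $|S_j|\ge c_j$, or $j=-1$ if there is none. If $j\ge0$, then
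$$|T_{\le j}|\le N_j\le pc_j\le p|S_{\le j}|.$$
In either case $|T_{>j}|>p|S_{>j}|\ge|S_{>j}|$, so there is an item $v\in T_{>j}\setminus S$.

Every level $i>j$ has $|S_i|<c_i$. Therefore, if $(x,h)$ is a witness for $S$, then $(x,\min\{h,j\})$ is a witness for $S+v$. ∎

Next we describe the adversary.

**Lemma 4.** *If $|R|<Q^3$, there is a set $D$ with $|D|\le\ell Q+2\ell|R|/b$ such that $\mathrm{opt}(V\setminus D)=\Phi_p(q+2)$ and $\mathrm{opt}(R\setminus D)\le1+7/\ell$.*

*Proof.* Choose $x$ with $R\cap U_x=\emptyset$, and delete $V_0\setminus K_x$. This takes at most $\ell Q$ deletions.

Now consider each $y$ with $f(R\cap U_y)>1/\ell$. Let $j=j(y)\ge1$ be the largest level such that the items of $R\cap U_y$ at levels $\ge j$ weigh more than $1/\ell$ in total. Delete levels $1,\dots,j-1$ of $U_y$.

Each item at a level $\ge j$ weighs at most $1/n_j$, so $|R\cap U_y|>n_j/\ell$. The number of deletions in $U_y$ is therefore
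$$n_1+\dots+n_{j-1}\le2n_j/b\le2\ell|R\cap U_y|/b .$$
Summing over $y$ gives the bound on $|D|$. The optimal set $O_x$ is untouched.

Let $S\subseteq R\setminus D$ be feasible, with witness $(y,h)$. By (2) and (3),
$$f(S_{>h})\le\sum_{i>h}\Big(\frac{(1+2/\ell)\,\omega_i}{p}+\frac1{n_i}\Big)\le1-\omega_h+4/\ell .$$
It remains to show that $f(S_{\le h})\le\omega_h+3/\ell$. This is trivial for $h=-1$, so assume $h\ge0$.

*Case 1: $y=x$.* Then $S_{\le h}\subseteq K_x$, which weighs $\omega_0\le\omega_h$.

*Case 2: $y\ne x$.* At most two items of $K_y$ survive, and together they weigh at most $2/\ell$. Outside level $j(y)$, the surviving items of $R\cap U_y$ weigh at most $1/\ell$. If $j(y)$ is undefined, this bound covers all of $R\cap U_y$. Level $j(y)$ meets $S_{\le h}$ only if $j(y)\le h$, and then it contributes at most $\omega_{j(y)}\le\omega_h$. ∎

*Proof of Theorem 1.* By (1) and $k\le d$,
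$$|R|\le\frac{db}{4\ell}\le\frac{d^2}{8\ell^3}<\frac{d^3}{64\ell^3}\le Q^3 .$$
Lemma 4 applies and uses at most $d/2+d/2$ deletions. ∎

### B. Proof of Theorem 2

Let $t=\lfloor k/\kappa\rfloor$ and $d_0=d/t$, so that $\kappa\le d_0\le2\kappa d/k$. Build the instance above for $p=\infty$, with $(\kappa,d_0)$ in place of $(k,d)$. The construction does not need $d_0$ to be an integer. We encode this instance by partition matroids and then take $t$ copies.

**Labels and slots.** Write field elements with $\lceil\log_2Q\rceil$ bits. Label every item of $U_x$ by the binary word $(x(1),\dots,x(\ell))$. Label the pool item $(i,a)$ by the partial word that has $a$ in block $i$ and is undefined elsewhere. Give each item a *slot* in $\mathbb Z_\kappa$, so that $(i,a)$ has slot $i$ and the items of each $O_x$ have distinct slots.

Call a set *consistent* if no two of its labels disagree at a position where both are defined. A consistent set either lies in some $O_x$ or consists of pool items with distinct slots. Sets of the second kind weigh at most 1. Thus Lemma 4 remains true when the consistent sets are taken as the feasible ones.

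**Matroids.** For each bit position and each $s\in\mathbb Z_\kappa$, define a coloring as follows. An item with slot $\sigma$ and bit $e$ at that position gets color $\sigma+se$. An item whose bit is undefined gets a private color. The corresponding partition matroid allows one item of each color.

A consistent set is independent in all these matroids, since its slots are distinct and its defined bits agree. Conversely, two items with bits $0,1$ and slots $\sigma,\sigma'$ share a color when $s=\sigma-\sigma'$. The intersection is therefore exactly the family of consistent sets. It uses
$$\kappa\ell\lceil\log_2Q\rceil\le\kappa\ell\log_2(\kappa d/k)\le p$$
matroids, because $2Q\le d_0/\ell\le\kappa d/k$.

**Copies.** Take $t$ disjoint copies with disjoint colors. The result is a $p$-matroid of rank at most $k$. By (1), we have $|R|\le td_0b/(4\ell)$. The number of copies containing at least $Q^3$ items of $R$ is thus at most
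$$16t\ell^2b/d_0^2\le8t/\kappa .$$
These copies contribute at most $8t(q+2)/\kappa\le t/\ell$ to any solution.

Apply Lemma 4 in every other copy. This takes at most $td_0/2+2\ell|R|/b\le d$ deletions. Afterwards $\mathrm{opt}(V\setminus D)=t(q+2)$ and $\mathrm{opt}(R\setminus D)\le t(1+8/\ell)$. Dividing the weights by $t$ completes the proof. ∎

## V. The proposed offline algorithm

We now give coresets that match or nearly match these bounds for all non-decreasing submodular objectives. In the following statements, $q\ge1$ is an integer and $0<\epsilon<1$. Both stages may take exponential time.

**Theorem 5.** *For $1\le p\le\infty$, every $p$-system instance has an adaptive coreset with factor $2+\Phi_p(q-1)+\epsilon$ and size $O(k+dk^{1/q})$. The hidden constant depends only on $\epsilon$ and $\min\{p,q\}$.*

**Theorem 6.** *Every $p$-matroid instance has an adaptive coreset with factor $(1+\epsilon)(q+2\sqrt q+3)$ and size $O((k+dp^{1/q})/\epsilon^5)$.*

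For comparison we record the static case, which is proved in Appendix B.

**Theorem 7.** *Every instance has a static coreset with factor $1+1/(1-\epsilon)$ and size at most $k+d/\epsilon$. Conversely, fix $\epsilon$ and an integer $s\ge1$. For large $d$, static coresets of size $d^s$ cannot guarantee factor $2-\epsilon$, even for additive objectives on 2-systems of rank $O(s/\epsilon)$.*

By the *optimal factor* for a size bound $O(\cdot)$, we mean the infimum of the factors attainable with some hidden constant.

**Corollary 8.** *Consider adaptive coresets with $k\le d$. Fix $0<\gamma<1$ and let $q=\lceil1/\gamma\rceil$.*

1. *For $p$-systems with fixed $2\le p\le\infty$, the optimal factor for size $O(dk^\gamma)$ lies in $[\Phi_p(q+1),\,2+\Phi_p(q-1)]$. For $p=\infty$ it equals $q+1$.*
2. *For $p$-systems with fixed $2\le p<\infty$, size $O(d)$ allows factor $p+2+\epsilon$, while size $dk^{o(1)}$ allows no fixed factor below $p$.*
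3. *For $p$-matroids with $p\le k\le d\le pk$ and $p$ unbounded, the optimal factor for size $O(dp^\gamma)$ lies in $[q+1,\,q+2\sqrt q+3]$.*

*Proof.* We have $1/q\le\gamma<1/(q-1)$. For parts 1 and 3, use Theorems 5 and 6 with parameter $q$, and Theorems 1 and 2 with parameter $q-1$ and a large fixed $\ell$. In Theorem 2 take $\kappa=\lfloor p/(2\ell\log_2p)\rfloor$. For part 2, use Theorem 5 with parameter $\lceil\log_2(2k)\rceil$, and Theorem 1 with arbitrarily large fixed parameters. ∎

The interval in part 1 has length $(\Phi_p(q-1)+\Phi_p(q))/p$. This is at most 2, and at most $2/p$ times the left endpoint.

### A. From a random solution to a coreset

For a vector $x\in\mathbb R_+^V$, write $x(Y)=\sum_{v\in Y}x(v)$ and $|x|=x(V)$. A *weighted solution* is such a vector that has feasible support and satisfies $x(Y)\le f(Y)$ for all $Y$. The marginal gains of a feasible set $S$, taken in any order, form a weighted solution of total weight $f(S)$. Decreasing the entries of a weighted solution gives another one.

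We start by setting aside the items that are hardest to replace.

**Lemma 9.** *Let $a\ge1$ be an integer and $0<\eta<1$. Let $H$ minimize $\mathrm{opt}(V\setminus H)$ subject to $|H|\le a/\eta$, and let $T$ be the minimum. There is a random weighted solution $w$, taking finitely many values, such that $|w|=T$ and $\mathbb E\,w(V\setminus X)\ge(1-\eta)T$ for all $|X|\le a$.*

*Proof.* For each feasible $S$ with $f(S)\ge T$, fix a weighted solution $w_S$ supported in $S$ with $|w_S|=T$. Consider the finite game in which one player picks $S$, the other picks $X$ with $|X|\le a$, and the payoff is $w_S(V\setminus X)$.

Under any distribution of $X$, at most $a/\eta$ items have probability greater than $\eta$ of lying in $X$. By the minimality of $T$, one of the sets $S$ avoids all these items. Its expected payoff is at least $(1-\eta)T$. The minimax theorem gives the claim. ∎

By subadditivity, every $D$ satisfies
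$$\mathrm{opt}(V\setminus D)\le\mathrm{opt}(H\setminus D)+T. \tag{4}$$
Thus, if $\mathrm{opt}(R_0\setminus D)\ge T/c$ for all $|D|\le d$, then $H\cup R_0$ is an adaptive coreset with factor $1+c$.

Fix an integer $L\ge2$, and let $\eta=1/L$ and $a=dL$. If $T=0$, then $H$ alone has factor 1. Otherwise scale $f$ so that $T=1$. Obtain $u$ from $w$ by scaling down each coordinate whose mean exceeds $1/a$, so that its mean becomes $1/a$. Then
$$|u|\le1,\qquad \mathbb E\,u(v)\le\eta/d,\qquad \mathbb E|u|\ge1-\eta. \tag{5}$$
To see the last bound, note that if at least $a$ coordinates were scaled, they alone contribute at least 1. Otherwise, take them as $X$ in Lemma 9.

Storing $d$ samples of $u$ could take $dk$ items. We instead cut $u$ by weight and store fewer samples of its lighter parts.

A system of *windows of width $B$* is a family of disjoint intervals $(\alpha_i,\beta_i]$ with $\alpha_i>0$ and $\beta_i\le B\alpha_i$. Let $u_i$ keep the entries of $u$ that lie in window $i$ and set the others to zero. Put $M_i=\mathbb E|u_i|$, so that $\sum_iM_i\le1$. Only finitely many windows have $M_i>0$, and the others play no role.

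> **Algorithm 1: Offline adaptive coreset**
> 1. Compute $H$ and the distribution of $u$, and choose the windows.
> 2. For each window $i$, draw $s_i=\lceil d\beta_i/\eta^2\rceil$ copies of $u_i$, all independently. Let $R_0$ be the union of their supports.
> 3. Among the possible outcomes with $|R_0|\le k/\eta^2+Bd/\eta^4$, choose one that maximizes $\min_{|D|\le d}\mathrm{opt}(R_0\setminus D)$.
> 4. Return $H\cup R_0$.

To measure the value that can be assembled from different samples, we use the polymatroid rank function [14],
$$r(x)=\min_{Y\subseteq V}\{f(Y)+x(V\setminus Y)\},\qquad r(h\mid x)=r(x+h)-r(x).$$

**Lemma 10.** *The following hold for non-negative vectors.*

1. *The function $r$ is non-decreasing, and $0\le r(x)\le|x|$. For a weighted solution, $r(x)=|x|$.*
2. *If $x$ has feasible support contained in $R$, then $\mathrm{opt}(R\setminus D)\ge r(x)-x(D)$.*
3. *If $x\le x'$, then $r(h\mid x)\ge r(h\mid x')$. In particular, $r(\cdot\mid x)$ is subadditive.*

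*Proof.* See Appendix A. ∎

Let $(h_i)$ be independent vectors, with $h_i$ distributed as $u_i$. A *rule of rate $\pi$* first draws a set $J$ of windows, independently of $(h_i)$, with $\Pr[i\in J]\le\pi$ for every $i$. From $J$ and $(h_i)$ it then computes a vector $0\le x\le\sum_{i\in J}h_i$ with feasible support.

The next lemma turns the expected value of any rule into a guarantee against all deletion sets at once.

**Lemma 11.** *If a rule of rate $\pi$ has $\mathbb E\,r(x)=\mu$, then Algorithm 1 gives $\mathrm{opt}(R_0\setminus D)\ge\mu-4\eta\pi$ for all $|D|\le d$.*

*Proof.* Consider the random sample of Step 2. We have $\sum_i|\mathrm{supp}\,u_i|\le k$ and $\mathbb E|\mathrm{supp}\,u_i|\le M_i/\alpha_i$. Hence
$$\mathbb E|R_0|\le\sum_i\Big(1+\frac{d\beta_i}{\eta^2}\Big)\mathbb E|\mathrm{supp}\,u_i|\le k+\frac{Bd}{\eta^2}.$$
Let $\mathcal G$ be the event that the size bound of Step 3 holds. By Markov's inequality, it fails with probability at most $\eta^2$.

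Let $y$ be the sum, over all windows, of the average of the copies drawn for that window. By independence,
$$\mathbb E\|y-\mathbb Ey\|_2^2\le\sum_i\frac{\mathbb E\|u_i\|_2^2}{s_i}\le\sum_i\frac{\beta_iM_i}{s_i}\le\frac{\eta^2}{d}.$$
Put $\Lambda=\max_{|D|\le d}y(D)$. By (5) and Cauchy–Schwarz, $\Lambda\le\eta+\sqrt d\,\|y-\mathbb Ey\|_2$. Thus $\mathbb E\Lambda\le2\eta$. Moreover, $\mathbb E|y|\le1$ and $\mathrm{Var}\,|y|\le\sum_i\mathbb E|u_i|^2\le1$, so $\mathbb E|y|^2\le2$.

Given the sample, run the rule with each $h_i$ chosen independently and uniformly among the copies for window $i$. Let $\hat\mu$ be the conditional expectation of $r(x)$. The unconditional law of $(h_i)$ is unchanged, so $\mathbb E\hat\mu=\mu$. The conditional mean of $x$ is at most $\pi y$ in every coordinate. Lemma 10 therefore gives
$$\hat\mu\le\pi|y|,\qquad \min_{|D|\le d}\mathrm{opt}(R_0\setminus D)\ge\hat\mu-\pi\Lambda .$$
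By Cauchy–Schwarz, the complement of $\mathcal G$ contributes at most $\sqrt2\,\eta\pi$ to $\mathbb E\hat\mu$. Consequently,
$$\mathbb E\big[(\hat\mu-\pi\Lambda)\mathbf 1_{\mathcal G}\big]\ge\mu-4\eta\pi .$$
If the right side is positive, some outcome in $\mathcal G$ attains at least this value. Otherwise the claim is trivial. ∎

It remains to design good rules. We need to know that independent pieces offer enough gain, and that enough of the gain can be collected feasibly.

**Lemma 12.** *For each $i$ in a fixed set $I$ of windows, let $x_i$ be a random vector independent of $h_i$. If the random vector $x$ satisfies $x_i\le x$ for all $i\in I$, then*
$$\sum_{i\in I}\mathbb E\,r(h_i\mid x_i)\ge\sum_{i\in I}M_i-\mathbb E\,r(x).$$

*Proof.* Take a copy of $u$ that is independent of everything else. Then
$$\mathbb E\,r(h_i\mid x_i)=\mathbb E\,r(u_i\mid x_i)\ge\mathbb E\,r(u_i\mid x).$$
The vector $u_I=\sum_{i\in I}u_i$ is a weighted solution. Lemma 10 gives $\sum_{i\in I}r(u_i\mid x)\ge r(u_I\mid x)\ge|u_I|-r(x)$, and we take expectations. ∎

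**Lemma 13.** *Let $x$ and $h$ have feasible supports $A$ and $P$, and let the entries of $h$ be at most $\beta$. There is a set $G\subseteq P$, with $A\cup G$ feasible, such that the restriction $h'$ of $h$ to $G$ satisfies*

1. *$r(h'\mid x)\ge r(h\mid x)/p-\beta|A|$ in a $p$-system;*
2. *$r(h'\mid x)\ge r(h\mid x)-p\beta|A|$ in a $p$-matroid.*

*Proof.* See Appendix A. ∎

We call the update $x\leftarrow x+h'$ *extending $x$ by $h$*, and we call the subtracted term its *error*.

### B. Proof of Theorem 5

Let $c=1+\Phi_p(q-1)\le1+\min\{p,q\}$. Set $L=\lceil16c^2/\epsilon\rceil$ and $z=L+1$.

**Windows.** For $t\ge0$, call the interval $(z^{-t-1},z^{-t}]$ *band $t$*. Let $n\ge L$ be the least integer with $z^{qn}\ge kL$. For a shift $\rho\in\{0,\dots,L-1\}$, call the bands $in+\rho$ with $1\le i<q$ *separators*. Different shifts have disjoint separators. We can thus fix a shift whose separators carry expected weight at most $\eta$ under $u$.

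The separators cut the bands $0,\dots,qn+\rho-1$ into $q$ windows, which we number from heavy to light. They have width at most $z^{n+L}\le B:=z^{2L}k^{1/q}$, and $\beta_{i+1}=\alpha_i/z$. Entries below the last window are at most $\eta/k$, so they total at most $\eta$. Writing $W_j=\sum_{i\ge j}M_i$, we obtain $W_1\ge1-3\eta$ from (5).

**Rules.** Rule $j$ starts with $x=h_j$ and extends it by $h_{j+1},\dots,h_q$ in turn. Its rate is 1. Since $|\mathrm{supp}\,h_m|\le|h_m|/\alpha_m$, its total error is at most
$$\sum_m\frac{|h_m|}{\alpha_m}\sum_{i>m}\beta_i\le\frac1{z-1}\sum_m|h_m| ,$$
which has expectation at most $\eta$.

Let $\mu$ be the largest value of $\mathbb E\,r(x)$ among the $q$ rules. Rule $q$ gives $\mu\ge W_q$. For $j<q$, apply Lemmas 12 and 13 to rule $j$, with $x_i$ the vector held just before $h_i$ is offered. This gives
$$\mu\ge M_j+\frac{W_{j+1}-\mu}{p}-\eta ,$$
or equivalently
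$$W_j-\mu\le\mu+\eta+(1-1/p)(W_{j+1}-\mu).$$
Iterating from $W_q-\mu\le0$ yields $W_1-\mu\le(\mu+\eta)\Phi_p(q-1)$. Hence $1-3\eta\le c(\mu+\eta)$, and so $\mu\ge1/c-4\eta$.

By Lemma 11, every $|D|\le d$ satisfies
$$\mathrm{opt}(R_0\setminus D)\ge1/c-8\eta\ge1/(c+\epsilon).$$
By (4), the coreset $H\cup R_0$ has factor $1+c+\epsilon$. Its size is at most $(k+d)L^2+BdL^4$. ∎

### C. Proof of Theorem 6

Let $L=\lceil20/\epsilon\rceil$, $B=2Lp^{1/q}$ and $t=\lceil\sqrt q\,\rceil$. Use the windows $(B^{-i},B^{1-i}]$ for $i\in\mathbb Z$, so that $\sum_iM_i\ge1-\eta$.

Group the windows periodically into *zones* of $t$ consecutive windows, with $q$ unused windows between zones. Shift this pattern uniformly modulo $q+t$. Form $J$ by choosing one window from each zone, uniformly and independently. The rule starts from $x=0$ and extends it by $h_i$ for $i\in J$ in increasing order. Its rate is $\pi=1/(q+t)$. Let $\mu=\mathbb E\,r(x)$.

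If $i$ is the $s$-th member of $J$ after $m\in J$, then $\beta_i/\alpha_m\le B^{-sq}$. Since $B^q\ge2Lp$, the total error is at most
$$\sum_{m\in J}|h_m|\sum_{s\ge1}pB^{-sq}\le\eta\sum_{m\in J}|h_m| ,$$
which has expectation at most $\eta\pi$.

Condition on the shift, and let $I$ be the union of the zones. Let $x_i$ be the vector held before the zone of $i$ is processed. It is independent of $h_i$, and both are independent of the choice made in that zone. The expected gain before errors is therefore at least $\frac1t\sum_{i\in I}\mathbb E\,r(h_i\mid x_i)$.

We apply Lemma 12 and average over the shift. Each window lies in $I$ with probability $t\pi$, so
$$\mu\ge\pi(1-\eta)-\mu/t-\eta\pi .$$
Lemma 11 now gives, for all $|D|\le d$,
$$\mathrm{opt}(R_0\setminus D)\ge\frac{(1-2\eta)\pi t}{t+1}-4\eta\pi\ge\frac{1-10\eta}{(q+t)(1+1/t)} .$$
The last denominator is at most $q+2\sqrt q+2$, and $1/(1-10\eta)\le1+\epsilon$. The factor follows from (4). The size is again at most $(k+d)L^2+BdL^4$. ∎

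## VI. Conclusion

For $k\le d$ and $p$-systems with $p\ge3$, revealing the coreset multiplies the size needed for a factor close to 2 by $\Theta(k)$. For general constraints, the optimal factor changes only at the sizes $dk,\ dk^{1/2},\ dk^{1/3},\dots$, and it changes by one at each.

Our bounds for finite $p$ do not coincide, and we leave the exact factors for $p$-systems and $p$-matroids open. We also do not determine how much of the trade-off can be attained in polynomial time or in one pass.

## References

[1] G. Zhang, N. Tatti, A. Gionis. Coresets remembered and items forgotten: submodular maximization with deletions. arXiv:2203.01241, 2022.

[2] S. Mitrović, I. Bogunovic, A. Norouzi-Fard, J. Tarnawski, V. Cevher. Streaming robust submodular maximization: a partitioned thresholding approach. NeurIPS, 2017.

[3] B. Mirzasoleiman, A. Karbasi, A. Krause. Deletion-robust submodular maximization: data summarization with "the right to be forgotten". ICML, 2017.

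[4] A. Chakrabarti, S. Kale. Submodular maximization meets streaming: matchings, matroids, and more. Mathematical Programming, 2015.

[5] E. Kazemi, M. Zadimoghaddam, A. Karbasi. Deletion-robust submodular maximization at scale. arXiv:1711.07112, 2017.

[6] P. Dütting, F. Fusco, S. Lattanzi, A. Norouzi-Fard, M. Zadimoghaddam. Deletion robust submodular maximization over matroids. ICML, 2022. Extended version: arXiv:2208.07582.

[7] M. Feldman, A. Norouzi-Fard, O. Svensson, R. Zenklusen. The one-way communication complexity of submodular maximization with applications to streaming and robustness. STOC, 2020.

[8] D. Avdiukhin, S. Mitrović, G. Yaroslavtsev, S. Zhou. Adversarially robust submodular maximization under knapsack constraints. KDD, 2019.

[9] S. Assadi, A. Bernstein. Towards a unified theory of sparsification for matching problems. SOSA, 2019.

[10] N. Buchbinder, M. Feldman, S. Liu, S. Sarkar. Semi-streaming algorithms for submodular maximization under random arrival order. arXiv:2605.14296, 2026.

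[11] M. Prabhu, C. Schwiegelshohn, S. Shyam. Fault tolerant coresets. arXiv:2611.17574, 2026.

[12] R. Kleinberg, S. M. Weinberg. Matroid prophet inequalities. STOC, 2012.

[13] P. Dütting, F. Fusco, S. Lattanzi, A. Norouzi-Fard, O. Svensson, M. Zadimoghaddam. The cost of consistency: submodular maximization with constant recourse. STOC, 2025.

[14] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In Combinatorial Structures and Their Applications, 1970.

[15] M. Gupta, R. Peng. Fully dynamic $(1+\epsilon)$-approximate matchings. FOCS, 2013.

[16] T. A. Jenkyns. The efficacy of the "greedy" algorithm. Southeastern Conference on Combinatorics, Graph Theory and Computing, 1976.

## Appendix

### A. Omitted proofs

*Proof of Lemma 10.* Monotonicity and non-negativity are immediate, and $Y=\emptyset$ gives $r(x)\le|x|$. For a weighted solution, $f(Y)+x(V\setminus Y)\ge|x|$ for every $Y$. Part 2 follows by taking $Y=\mathrm{supp}(x)\setminus D$.

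For part 3, let $Y$ attain $r(x+h)$ and let $Y'$ attain $r(x')$. Write $\overline Y=V\setminus Y$. Using $x\le x'$ and $h\ge0$, an item-by-item comparison gives
$$x(\overline{Y\cap Y'})+(x'+h)(\overline{Y\cup Y'})\le(x+h)(\overline Y)+x'(\overline{Y'}).$$
Adding $f(Y\cap Y')+f(Y\cup Y')\le f(Y)+f(Y')$ yields $r(x)+r(x'+h)\le r(x+h)+r(x')$. ∎

*Proof of Lemma 13.* Add the coordinates of $h$ to $x$ one at a time, in any fixed order. Let $g(v)$ be the increase in $r$ caused by coordinate $v$. By Lemma 10, we have $0\le g(v)\le\beta$ and $g(P)=r(h\mid x)$. The same lemma gives $r(h'\mid x)\ge g(G)$ for every $G\subseteq P$.

For part 1 with $p=\infty$, take $G=\emptyset$. For finite $p$, scan $P=\{v_1,\dots,v_n\}$ in non-increasing order of $g$, and accept an item whenever $A\cup G$ stays feasible. Let $G_s$ be the set accepted after $s$ items. Then $A\cup G_s$ is a base of $A\cup\{v_1,\dots,v_s\}$, a set that contains a feasible set of size $s$. Hence $|G_s|\ge s/p-|A|$. With $g(v_{n+1})=0$,
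$$g(G)=\sum_{s=1}^n\big(g(v_s)-g(v_{s+1})\big)|G_s|\ge g(P)/p-\beta|A| .$$

For part 2, in each matroid extend $A$ to a base of $A\cup P$. This base has at least $|P|$ items, so it omits at most $|A|$ items of $P$. Let $G$ consist of the items of $P$ that lie in all $p$ bases. Then $A\cup G$ is feasible and $g(G)\ge g(P)-p\beta|A|$. ∎

### B. Coresets against a static adversary

*Proof of Theorem 7.* Apply Lemma 9 with $a=d$ and $\eta=\epsilon$, and return $R=H\cup\mathrm{supp}(w)$. This set has at most $k+d/\epsilon$ items. For fixed $D$, the value $\mathbb E\,\mathrm{opt}(R\setminus D)$ is at least $\mathrm{opt}(H\setminus D)$. It is also at least $\mathbb E\,w(V\setminus D)\ge(1-\epsilon)T$. The factor follows from (4).

For the converse, let $\ell=\lceil4s/\epsilon\rceil$. Choose $Q$ and the keys as in Section IV, now using polynomials of degree at most $s$. Give each key a private body of $\ell$ items, and let $f(S)=|S|$. A set is feasible if it has at most $\ell$ items or lies in some $O_x$. Every base of a set $Y$ has size between $\min\{|Y|,\ell\}$ and $\min\{|Y|,2\ell\}$, so this is a 2-system.

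Choose $x$ uniformly and delete $V_0\setminus K_x$, which has at most $d$ items. The optimum remains $2\ell$. A coreset of size $d^s$ meets $U_x$ with probability at most $d^s/Q^{s+1}=o(1)$. If it misses $U_x$, its best surviving solution has at most $\ell+s$ items, because distinct keys share at most $s$ items. Thus some fixed $x$ forces a factor of at least $2\ell/(\ell+s)-o(1)$, which exceeds $2-\epsilon$ for large $d$. ∎
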